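# Stabilizability of Queueing Networks with Synchronized Queues and Varying Topology Is Tower-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which arrival rates can be stabilized in a discrete-time queueing network whose links may serve several queues at once and whose topology follows an observed, finite, irreducible Markov chain. The routing structure is arbitrary, the network data are rational, and the initial state is given. Arrivals are i.i.d. and bounded, with nonsingular covariance on the queues that they enter. We prove that the stability region is exactly a finite union of open polytopes, and that it need not be convex. Membership in this region is decidable and Tower-complete, so no algorithm for it runs in time bounded by a fixed stack of exponentials. Hardness already holds with one arrival stream and two topologies drawn independently in each slot. If a relative error in the arrival rate is tolerated, the problem becomes EXPSPACE-complete. Finally, we give a network in which no policy that is independent of the arrival rate is throughput optimal, and stabilizable networks in which every stabilizing policy needs a backlog of tower size.

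**Index Terms.** Synchronized Queues, Jump-Markov Systems, Stability Region, Throughput Optimality, Petri Nets

## I. Introduction and related Research

A discrete-time queueing network is a control system of the form
$$q_{t+1}=q_t+RM_tv_t+a_t. \tag{1}$$
The columns of $R$ are the links, $v_t$ selects the active ones, $M_t$ records which of them succeed, and $a_t$ holds the arrivals. In a conventional network, each link has one origin and at most one destination. The arrival rates that can be stabilized are then described by a linear program that balances the average flows, and the max-weight policy stabilizes the interior of this region [2].

Schoeffauer and Wunder [1] let a Markov chain govern the topology in (1) and proposed a model-predictive policy. They also considered *synchronized* queues, which can only be served together. They observed that max-weight fails there, and asked whether some other policy is throughput optimal. This presupposes an answer to a more basic question: *which arrival rates can be stabilized in such a network at all?*

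Linear criteria are known for several classes. These include processing networks with an availability assumption [3], networks with assembly operations [4], branching networks [5], hypergraph matching systems [6], [7], and acyclic service graphs [8]. In general, however, a synchronized link may need a packet that circulates inside the network, such as a pallet, a permit or a lock. The throughput then depends on how many of these packets the controller can produce, and flow balance does not see this number.

On the computational side, Papadimitriou and Tsitsiklis [9] proved that optimizing the throughput of a closed multiclass network is EXP-complete. Stability under a *prescribed* priority policy is undecidable [10], but this does not settle whether *some* policy is stable. A network with synchronized queues is also a Petri net. For Petri nets, coverability is EXPSPACE-complete [11], [12], and reachability is Ackermann-complete [13], [14]. Qualitative objectives for controlled probabilistic nets are studied in [15]. We are not aware of an earlier characterization of stabilizability, or a decision procedure for it, for general networks of the form (1).

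Under the assumptions of Section II, our **contribution** is the following. i) We characterize the stability region exactly, including its boundary. ii) We prove that stabilizability is Tower-complete. It thus lies strictly between coverability and reachability. iii) We prove that the problem is EXPSPACE-complete once a relative error is allowed.

The main new idea is behind the lower bound in ii). We build a server which, given $N$ circulating packets and optimal control, loses exactly the fraction
$$\frac1{3N}-\frac1{3F(N)},\qquad F(N)=N+2^{N+1}N^2,$$
of its slots. The exponentially small term comes from the random topology. In a row of such servers the losses telescope. A single arrival rate with denominator 3 can therefore force the controller to produce exactly $1,F(1),F(F(1)),\dots$ packets.

Several tools are borrowed. We use infinite markings as in [16], positive circulations as in [17], and Rackoff's induction [12] in the form developed for reversible nets in [18]. The counter programs follow [19]–[21]. The martingale argument on the boundary is related to [22], and Lemma 9 adapts Marton's coupling [23].

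## II. System Model & Prerequisites

### A. System Model

We use the model of [1], without any restriction on the number of origins and destinations of a link. There are $n$ queues and $n_v$ links. The links are the columns $r^j$ of $R\in\{-1,0,1\}^{n\times n_v}$. The state $q_t\in\mathbb N^n$ evolves by (1) from a given $q_0$. The control $v_t\in\{0,1\}^{n_v}$ obeys the constituency and positiveness constraints
$$Cv_t\le c,\qquad R^-v_t\le q_t,$$
where $C$ and $c$ have entries in $\mathbb N$, and $R^-=\max(-R,0)$.

The *topology* $s_t$ is an irreducible Markov chain on a finite set, with transition matrix $P$. Given $s_t$, the diagonal matrix $M_t$ has independent Bernoulli entries with mean $W^{s_t}$. It is drawn independently of the past and of $s_{t+1}$. The matrices $P$ and $W^s$ are rational.

Packets arrive at a nonempty set $E$ of *entry queues*, and we regard $\mathbb R^E$ as a subspace of $\mathbb R^n$. The arrivals $a_t\in\mathbb N^E$ are i.i.d., bounded, and independent of the topologies and link outcomes. **Their covariance matrix on $\mathbb R^E$ is assumed to be nonsingular.** Independent nonconstant streams are an example. In particular, the rate $\bar a=\mathbb E[a_t]$ is positive on $E$.

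We write $|\cdot|$ for the $\ell_1$-norm and $L$ for the length of the binary input to a decision problem.

We delete all links that violate $Cv\le c$ on their own or never succeed. Any remaining link with nonempty origins can be *forced*: we activate it alone until it succeeds. Let the integer $\tau$ bound the mean time needed to force a link, and also the mean time until a prescribed topology occurs. These times have geometric tails, and we can take $\tau\le2^{\mathrm{poly}(L)}$.

### B. Control Policies and Stability

A *policy* chooses $v_t$ from $q_t$, $s_t$ and the past, possibly at random. It *stabilizes* the network if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|q_t|<\infty.$$
We will see that the existence of such a policy depends on the arrival law only through $\bar a$, and does not depend on $s_0$. The *stability region* $\mathcal A\subseteq\mathbb R^E_{>0}$ is the set of rates for which one exists.

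### C. Coverability and Complexity

A vector $y\in\mathbb N^n$ is *coverable* if one can go from $q_0$ to a vector $\ge y$, without leaving $\mathbb N^n$, by adding links $r^j$ and unit vectors $e_i$, $i\in E$, one at a time. Every state that occurs with positive probability is coverable. A vector in $(\mathbb N\cup\{\infty\})^n$ is coverable if all finite vectors below it are.

A *counter program* is a nondeterministic finite program whose instructions change each counter by at most one. Counters must stay nonnegative, and there are no zero tests. We use four known facts.

* **(F1)** Every infinite subset of $(\mathbb N\cup\{\infty\})^n$ contains two distinct comparable vectors (Dickson's lemma).
* **(F2)** A coverable $y\in\mathbb N^n$ can be covered in at most $(|y|+2)^{2^{\mathrm{poly}(n)}}$ steps [12].
* **(F3)** It is EXPSPACE-hard to decide whether a counter program, started with zero counters, can reach its exit [11].
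* **(F4)** Consider $r$ linear equations in $p$ variables, with integer coefficients and right-hand sides of modulus at most $\Gamma$. If they have a solution in $\mathbb N^p$, they have one with entries at most $p(r\Gamma)^{2r+1}$ [24].

Let $\operatorname{tower}(0)=1$ and $\operatorname{tower}(k+1)=2^{\operatorname{tower}(k)}$. The class Tower consists of the problems solvable in time $\operatorname{tower}(e(L))$ for an elementary function $e$. Completeness refers to elementary many-one reductions, and a Tower-hard problem has no elementary algorithm [25].

## III. Regimes and the Stability Region

In the long run, some queues hold scarce packets and have to be tracked exactly. For the others, only the average flow matters. A regime records this division.

Let $I$ be a set of queues disjoint from $E$, called the *tracked* queues. For $x\in\mathbb N^I$, let $(x,N)$ be the vector that equals $x$ on $I$ and $N$ elsewhere. Consider the directed multigraph on $\mathbb N^I$ that has an edge $(x,j)$ from $x$ to $x+r^j|_I$ whenever the latter is nonnegative. A *circulation* is a nonnegative edge weighting $\varphi$ with equal inflow and outflow at each vertex. Its *effect* is
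$$R\varphi:=\sum_{(x,j)}\varphi(x,j)\,r^j\in\mathbb R^n.$$

A **regime** is a finite, strongly connected subgraph $G$ that carries a circulation which is positive on every edge of $G$ and has its effect in $\mathbb R^E$. It is **available** if $(x,\infty)$ is coverable for some vertex $x$. We write $|G|$ for its number of vertices and edges.

A control $v$ is *allowed* at vertex $x$ and topology $s$ if two conditions hold:

* $Cv\le c$ and $(R^-v)|_I\le x$.
* For every outcome of positive probability, the successful links, in order of their indices, form a walk in $G$ from $x$.

A *frequency* is a probability distribution $f$ on allowed triples $(x,s,v)$ under which the next pair $(x',s')$ has the same law as $(x,s)$. Let $\varphi_f$ assign to each edge its mean number of traversals in one slot. Then $\varphi_f$ is a circulation with $|\varphi_f|\le n_v$ and $R\varphi_f=\sum f(x,s,v)RW^sv$. Define
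$$\mathcal P(G)=\{\lambda\in\mathbb R^E:\ R\varphi_f=-\lambda\text{ for some frequency }f\}.$$
This is a rational polytope. It contains $0$, because idling is always allowed. Interiors are taken in $\mathbb R^E$.

**Theorem 1.** *Under the assumptions of Section II, the network can be stabilized if and only if $\bar a\in\operatorname{int}\mathcal P(G)$ for some available regime $G$. Finitely many regimes suffice for all rates, so $\mathcal A$ is a finite union of open rational polytopes. If $\bar a\notin\mathcal A$, then*
$$\frac1T\sum_{t<T}\mathbb P[\,|q_t|\le B\,]\to0\quad\text{for every policy and every }B. \tag{2}$$

**Theorem 2.** *Given the network, $q_0$ and a rational $\bar a$, deciding whether $\bar a\in\mathcal A$ is Tower-complete. It can be done in time $\operatorname{tower}(O(L))$. Hardness holds already with one entry queue, no constituency constraints, two i.i.d. topologies, and success probabilities in $\{0,1\}$.*

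**Theorem 3.** *There is an exponential-space algorithm that, given in addition a rational $\delta\in(0,1]$, accepts if $(1+\delta)\bar a\in\mathcal A$ and rejects if $\bar a\notin\mathcal A$. This promise problem is EXPSPACE-hard. Indeed, it is EXPSPACE-hard to distinguish $\mathcal A=(0,1)$ from $\mathcal A=\emptyset$.*

## IV. Proof of Theorem 1

### A. Preliminaries

A control procedure has *stock* $y$ if it respects the constraints when it is started from $y$ and nothing arrives. It can then be run from any state $\ge y$.

For $b\in\mathbb N^E$ and a positive integer $T$, a **$(b,T)$-batch** is such a procedure that ends after a bounded number of successes, whose links always sum to exactly $-b$. From every initial topology, its duration must have mean at most $T-1$ and finite second moment.

**Lemma 4.** *Let $y$ be coverable. Suppose that for each $\sigma\in\{-1,1\}^E$ there is a $(b^\sigma,T^\sigma)$-batch with stock $y$ such that*
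$$\sigma_i\,(b^\sigma_i-T^\sigma\bar a_i)>0\qquad(i\in E). \tag{3}$$
*Then the network can be stabilized.*

*Proof.* Fix a sequence that covers $y$. Wait for as many arrivals as it uses, and then force its links in order. This reaches a state $\ge y$ after a time of finite mean. All later arrivals are booked into a *pool*.

Let $T=\prod_\sigma T^\sigma$. An *order* of type $\sigma$ consists of $T/T^\sigma$ consecutive batches of that type. It consumes $\hat b^\sigma=(T/T^\sigma)b^\sigma$ and has mean duration at most $T-1$. Choose $\zeta>0$ with $\sigma_i(\hat b_i^\sigma-T\bar a_i)\ge\zeta$ for all $\sigma$ and $i$. Let $B$ bound the entries of $T\bar a$ and of all $\hat b^\sigma$. A threshold $\theta\ge B$ is chosen below.

Every $T$ slots, inspect the pool $p\in\mathbb N^E$. If some $p_i<B$, do nothing. Otherwise release the order with $\sigma_i=1$ exactly when $p_i\ge\theta$, and subtract $\hat b^\sigma$ from the pool. Orders are executed one after another. Between batches the state is always $\ge y$, so this policy is feasible.

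*The pool.* Let $\xi$ be the arrivals during $T$ slots. Choose $\alpha>0$ so small that
$$\gamma:=\max_{i\in E}\mathbb E\,e^{-\alpha(\xi_i-T\bar a_i+\zeta)}<1.$$
Then choose $\beta$ with $(1-\gamma)\beta e^{-\alpha B}\ge B+\zeta$, and $\theta$ with $n\beta e^{-\alpha(\theta-B)}\le\zeta/2$. Fix $i\in E$ and put
$$U=p_i+\beta\sum_{j\in E}e^{-\alpha p_j}.$$
If $p_j<\theta$, at most $T\bar a_j-\zeta$ is subtracted from $p_j$. The $j$-th exponential term then contracts in mean by the factor $\gamma$. The terms with $p_j\ge\theta$ grow by at most $\zeta/2$ in total.

Suppose that $p_i\ge\theta$. If an order is released, $p_i$ has drift at most $-\zeta$. If not, $p_i$ has drift at most $B$, and some term with $p_j<B$ has drift at most $-B-\zeta$. In both cases $U$ has drift at most $-\zeta/2$.

The increments of $U$ are bounded and $0\le U-p_i\le n\beta$. Hence the drift of $U^2$ is everywhere at most a constant minus $\zeta U$. Summing shows that the time averages of $\mathbb E\,p_i$ are bounded.

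*The orders.* Let $\omega_k$ and $D_k$ be the waiting time and the duration of the order from the $k$-th inspection. If none is released, we insert an empty order. Then $\omega_{k+1}=\max(\omega_k+D_k-T,0)$. Conditioning on the history at the start of order $k$ gives
$$\mathbb E\,\omega_{k+1}^2\le\mathbb E\,\omega_k^2-2\,\mathbb E\,\omega_k+\text{const}.$$
So the averages of $\mathbb E[\omega_k+D_k]$ are bounded.

Each order accounts for a bounded number of packets during $\omega_k+D_k$ slots. All other packets are in the pool or stem from the initial phase. The lemma follows. ∎

**Lemma 5.** *Let $x_0$ be a vertex of a regime $G$, and let $\lambda\in\operatorname{int}\mathcal P(G)$ be positive and rational. Then, for some integers $T$ and $N$, there is a $(T\lambda,T)$-batch with stock $(x_0,N)$ whose successes form a closed walk in $G$. One can take $T,N\le2^{\mathrm{poly}(Z)}$, where $Z$ is the sum of $|G|$, $2^L$ and the bit length of $\lambda$.*

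*Proof.* Choose a rational $\eta\in(0,1]$ and a rational frequency $f$ such that $\varphi=\varphi_f$ has effect $-(1+\eta)\lambda$.

Let $\varphi_0$ be a positive rational circulation with effect in $\mathbb R^E$. For a small rational $\eta'>0$, the point $\lambda+\eta'R\varphi_0$ lies in $\mathcal P(G)$, say with rational frequency $f'$. Then $\varphi_{f'}+\eta'\varphi_0$ is positive and has effect $-\lambda$. Multiplying by a common denominator $k$ gives an integer circulation $\chi\ge1$ with $R\chi=-k\lambda$.

Choose an integer $\ell$ such that $\ell\varphi$ and $\ell\eta$ are integral and
$$\eta\ell\ge\tau\,(2|G|+1+n_v+3|\chi|).$$
Put $B=\ell+2$ and $m=4|G|B^2\ell$. The batch will traverse the edges of $G$ exactly according to the *quota*
$$Q=m(\ell\varphi+3\chi).$$
Its effect is therefore $-T\lambda$, where $T=m((1+\eta)\ell+3k)$.

A *round* consists of four parts:

1. Draw $(x,s)$ from $f$, and force a shortest path from $x_0$ to $x$.
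2. Wait for the topology $s$.
3. For $\ell$ slots, draw the control from $f$ conditioned on the current vertex and topology.
4. Force a shortest path back to $x_0$.

The edge counts of successive rounds are i.i.d. The count of an edge $e$ is at most $B$, and its mean lies between $\ell\varphi(e)$ and $\ell\varphi(e)+2$.

Start a new round as long as fewer than $m$ have been played and every edge has at least $B+1$ of its quota left. The quota that remains afterwards is a positive integer circulation on a strongly connected graph. It is thus an Euler tour from $x_0$, which we force. The stock $N=|Q|+n_v$ suffices in the untracked queues.

It remains to bound the duration. If we stop before $m$ rounds, then some edge count in $m$ unrestricted rounds exceeds its mean by at least $m-B-1\ge m/2$. By Chebyshev's inequality, this has probability at most $4|G|B^2/m=1/\ell$.

By Wald's identity, the rounds therefore use at least $m(\ell-1)|\varphi|$ of the quota in mean. So the Euler tour has mean length at most $m(n_v+3|\chi|)$. Charging $\tau$ for each forced link and each wait, the mean duration is at most
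$$m\ell+m\tau\,(2|G|+1+n_v+3|\chi|)\le m(1+\eta)\ell\le T-1. \tag{4}$$
The second moment is finite because all waiting times have geometric tails.

Finally, $\eta,f,\varphi_0,\eta'$ and $f'$ can be taken as solutions of linear programs of size $\mathrm{poly}(Z)$. They have bit length $\mathrm{poly}(Z)$, and so do $T$ and $N$ for the least admissible $\ell$. ∎

### B. Main Proof

*Sufficiency.* Let $G$ be available and $\bar a\in\operatorname{int}\mathcal P(G)$. For each $\sigma$, choose a positive rational $\lambda^\sigma\in\operatorname{int}\mathcal P(G)$ with $\sigma_i(\lambda_i^\sigma-\bar a_i)>0$ for all $i\in E$. Lemma 5 gives batches that satisfy (3), with a common coverable stock. Lemma 4 applies.

*A finite family of regimes.* The supremum of a chain of coverable vectors is coverable. Hence every coverable vector lies below a maximal coverable $\hat y\in(\mathbb N\cup\{\infty\})^n$. By (F1), there are finitely many maximal vectors. For each of them put $I=\{i:\hat y_i<\infty\}$. By maximality, $I$ is disjoint from $E$.

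The strongly connected component of $\hat y|_I$ in $\mathbb N^I$ is finite. Otherwise (F1) gives distinct vertices $x\le x'$ in it. Walk from $\hat y|_I$ to $x'$, and then use the links of a walk from $x$ to $\hat y|_I$. This shows that $(\hat y|_I+x'-x,\infty)$ is coverable, contradicting maximality.

Let $\mathcal G$ be the finite family of all regimes contained in these components. All of them are available.

*Necessity.* Suppose that (2) fails for some policy and some $B$, as it does for any stabilizing policy. We show that $\bar a\in\operatorname{int}\mathcal P(G)$ for some $G\in\mathcal G$, which completes the proof.

We use the following fact. If two real random variables $Y,Y'$ have the same law and $Y'-Y$ is bounded, then
$$\mathbb E[Y'-Y]=0. \tag{5}$$
To see this, truncate both to $[-k,k]$ and let $k\to\infty$ by dominated convergence.

Along a subsequence, the time-averaged laws of $(q_t,s_t,v_t)$ converge pointwise to a nonzero finite measure. Each state has finitely many possible predecessors, so the balance equations pass to the limit. Normalize the limit and restrict it to one recurrent class. This gives a stationary controlled process, again written $(q_t,s_t,v_t)$, which is irreducible and visits only coverable states.

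Fix one of its queue vectors $y$ and a maximal coverable $\hat y\ge y$. With $I$ as above, put $x_t=(q_t+\hat y-y)|_I$. Let $G$ consist of the vertices and edges that $x_t$ traverses with positive probability, taking simultaneous successes in order of their indices. This graph is strongly connected and contains $\hat y|_I$, so it is finite.

The law $f$ of $(x_t,s_t,v_t)$ is a frequency on $G$, and $\varphi_f$ is positive on every edge. By (5), $R\varphi_f=-\bar a$. Hence $G\in\mathcal G$ and $\bar a\in\mathcal P(G)$.

Suppose that $\bar a$ is not an interior point. Then $\bar a$ maximizes $w^\intercal\lambda$ over $\mathcal P(G)$ for some nonzero $w\in\mathbb R^E$. Write this maximization as a linear program over frequencies, with the constraints $(R\varphi_f)_i=0$ for $i\notin E$. Duality gives an extension of $w$ to $\mathbb R^n$ and a function $h$ such that, for every allowed triple,
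$$w^\intercal(\bar a+RW^sv)+\mathbb E[h(x',s')\mid x,s,v]-h(x,s)\ge0.$$

Thus the stationary sequence $Y_t=w^\intercal q_t+h(x_t,s_t)$ has bounded increments with nonnegative conditional mean. By (5), this conditional mean is zero. Applying (5) to $\sqrt{1+Y_t^2}$ and using the strict form of Jensen's inequality gives $Y_{t+1}=Y_t$ almost surely.

But $w^\intercal a_t$ is independent of the other terms in $Y_{t+1}-Y_t$. It is not constant, because the covariance is nonsingular. This is a contradiction. ∎

## V. Proof of Theorem 2

### A. The Upper Bound

The regimes in $\mathcal G$ may be too large to enumerate. We therefore stop tracking queues that can be made very long.

For a subset $I$ of the tracked queues, let $G|_I$ be the image of $G$ under restriction to $I$. Circulations and frequencies can be pushed forward. So $G|_I$ is a regime and $\mathcal P(G)\subseteq\mathcal P(G|_I)$.

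**Lemma 6.** *Let $N(\cdot)$ be nondecreasing with positive integer values, and put*
$$K_0=1,\qquad K_{d+1}=N(K_d)+\sum_{e=0}^dK_e^{\,e}.$$
*Every available regime $G$ has a subset $I$ of its tracked queues with the following property. Each vertex $x$ of $G|_I$ has all entries below $K_{|I|}$, and $(x,N(K_{|I|}))$ is coverable.*

*Proof.* Start at a vertex of $G$, with a sufficiently large stock in the untracked queues. Let $I$ initially contain all tracked queues.

At a stage with $|I|=d$, suppose that some vertex of $G|_I$ has an entry $\ge K_d$. Follow a shortest walk to such a vertex, and remove the corresponding queue from $I$. If there is no such vertex, follow a shortest walk to the desired vertex $x$ and stop. In both cases the walk has length at most $K_d^d$.

A queue removed at stage $d$ holds at least $K_d$ packets. It later loses at most $\sum_{e<d}K_e^e$ of them. It therefore never blocks a link, and it ends with at least $N(K_{d-1})$ packets. This suffices, because $(K_d)$ is nondecreasing. ∎

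Let $G$ be a regime whose vertices have entries below $K$, and let $\bar a\in\operatorname{int}\mathcal P(G)$. A linear program of size $(2K)^{O(L)}$ yields the largest $\eta\le\min_{i\in E}\bar a_i$ with $\bar a\pm\eta e_i\in\mathcal P(G)$ for all $i\in E$. Apply Lemma 5 to the points $\lambda^\sigma=\bar a+\eta\sigma/(2n)$. This gives batches satisfying (3) with stock $(x,N(K))$, where $x$ is any vertex and
$$N(K)=2^{(2K)^{c_0L}}$$
for an absolute constant $c_0$.

With this function $N$, the algorithm enumerates all sets $I$ and all regimes $G$ on $I$ with entries below $K_{|I|}$. It accepts if, for one of them, $\bar a\in\operatorname{int}\mathcal P(G)$ and $(x,N(K_{|I|}))$ is coverable for a vertex $x$.

If the algorithm accepts, then $\bar a\in\mathcal A$ by Lemma 4. If $\bar a\in\mathcal A$, it accepts by Theorem 1 and Lemma 6. By linear programming and (F2), its running time is elementary in $L$ and $K_n$. Finally, $K_n\le\operatorname{tower}(O(L))$.

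### B. A Server with Telescoping Loss

For the lower bound, the topologies are i.i.d. with $\mathbb P[s_t=1]=2/3$ and $\mathbb P[s_t=2]=1/3$. In a given topology, a link either always succeeds or always fails. There is one entry queue, whose packets we call *jobs*.

A counter program becomes a network as follows. Each counter is a queue. Each program location has two queues, marked by a parity bit, and a single *control packet* moves between these queues. Each instruction gives two links, which move the control packet, flip the bit and update the counters. Because of the bit, every link has the control packet as an origin, even in a loop. The positiveness constraint then permits at most one instruction per slot.

A *server* is such a program with two counters and two locations. The location says which of the two counters is the *source*. There are four instructions.

| Instruction | Succeeds in topology | Action | Removes a job |
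|---|---|---|---|
| advance | 1 | move a packet from the source to the other counter | yes |
| retreat | 2 | move a packet from the other counter to the source | yes |
| stay | 2 | none | yes |
| turn | 1 and 2 | exchange the roles of the counters | no |

A server is *started* when it receives its control packet, and no packets are added to its counters afterwards. A slot is *lost* if the server removes no job in it. Put
$$\Lambda(N)=\frac1{3(N+2^{-N-1})}=\frac1{3N}-\frac1{3F(N)},\qquad F(N)=N+2^{N+1}N^2. \tag{6}$$

**Lemma 7.** *Let $N\ge1$. If a server can only be started with at most $N$ packets in its counters, then under every policy it loses at least $t\Lambda(N)-1$ of the first $t$ slots in mean. With exactly $N$ packets and unlimited jobs, there is a stationary rule whose loss rate is $\Lambda(N)$ in every steady state.*

*Proof.* Define $h(-1)=0$ and
$$h(u)-h(u-1)=3\,(1-2^{u-N-1})\qquad(0\le u\le N).$$
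Then $h$ is increasing and $h(N)=3N+3\cdot2^{-N-1}=1/\Lambda(N)$. Substitution shows that
$$\tfrac23\,h(u-1)+\tfrac13\,h(\min(u+1,N))=h(u)-1\qquad(0\le u\le N).$$

Let $u_t$ be the content of the source, with $u_t=0$ before the server is started. Let $J_t$ be the indicator that slot $t$ is lost. Consider $h(u_{t+1})-h(N)J_t$, which is nonpositive in a lost slot. In topology 1 it is therefore at most $h(u_t-1)$, and in topology 2 it is at most $h(\min(u_t+1,N))$. Since $s_t$ is independent of $u_t$,
$$\mathbb E\,h(u_{t+1})-h(N)\,\mathbb E J_t\le\mathbb E\,h(u_t)-1. \tag{7}$$
Summing over $t$ gives the first claim.

For the second claim, use the following rule. In topology 1, advance if possible and turn otherwise. In topology 2, retreat if possible and stay otherwise. A turn then takes $u$ from $0$ to $N$, and (7) holds with equality. ∎

### C. Loading the Servers

We now need a counter program that produces at most $F(N)$ packets, and can only reach this number by simulating a given machine correctly. The weak arithmetic is classical [19]. The zero test is that of [20], in the form of [21].

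**Lemma 8.** *Let $\mathcal M$ be a deterministic two-counter machine with zero tests, started with zero counters. There is a counter program of size $O(|\mathcal M|)$, with an input counter and an operation* `emit`, *such that for all $N\ge1$:*

1. *On input at most $N$, it emits at most $F(N)$ times.*
2. *If, on input at most $N$, it exits after $F(N)$ emissions, then $\mathcal M$ halts.*
3. *If $\mathcal M$ halts within $N$ steps, then on input $N$ it can exit after $F(N)$ emissions.*

*Proof.* The input is `g`, and all other counters start at zero. The command `loop` repeats its body any number of times. The program begins with

```
loop { g--; g'++; p++; emit }
z++
loop { g'--
       loop { p--; p'++; k++ };    loop { p'--; p++ }
       loop { z--; z'++; z'++ };   loop { z'--; z++ } }
```

On input at most $N$, this emits at most $N$ times. The outer loop runs at most $N$ times. Each pass adds at most $N$ to `k` and at most doubles `z+z'`. So it ends with $\mathtt k\le N^2$ and $\mathtt z\le2^N$. On input $N$, all three bounds can be attained together.

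Next, the program simulates $\mathcal M$ on counters `x` and `y`. Increments are taken from `z` and decrements are returned to it. Thus $b=\mathtt x+\mathtt y+\mathtt z\le2^N$ stays constant. The outcome of each test is guessed. The nonzero branch decrements the tested counter, as usual in such machines. The zero branch for `x` runs

```
test(x):  k--
          loop { y--; x++; emit };   loop { z--; y++; emit }
          loop { y--; z++; emit };   loop { x--; y++; emit }
```

and the zero branch for `y` is symmetric. At the halting location of $\mathcal M$, the program runs `loop { x--; z++ }` and `loop { test(x) }`, and then exits.

The first two loops of `test(x)` emit at most $\mathtt y+\mathtt z\le b$ times. The last two also emit at most $b$ times. A total of $2b$ is possible if and only if $\mathtt x=0$ initially. It requires all four loops to run to exhaustion, which restores the three counters.

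There are at most $N^2$ tests, so the program emits at most $N+2\cdot2^N N^2=F(N)$ times. Equality forces every zero guess to be correct. This proves the first two claims.

For the third claim, simulate $\mathcal M$ faithfully. Its counters sum to at most $N\le2^N$, and it makes at most $N\le N^2$ tests. Spend the unused tests in the final loop. ∎

### D. Main Proof

Given a two-counter machine $\mathcal M$ and $m\ge2$ in unary, it is Tower-hard to distinguish the following cases:

* $\mathcal M$ halts within $\operatorname{tower}(m-2)$ steps;
* $\mathcal M$ never halts.

Indeed, a two-counter machine simulates a Turing machine at the cost of a fixed number of exponentials [26], and can be made to loop upon rejection.

Put $N_1=1$ and $N_{i+1}=F(N_i)$, so that $N_i\ge\operatorname{tower}(i-1)$. The network consists of $m$ servers and a loader, whose links succeed in both topologies. Server 1 initially holds one packet.

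The loader runs $m-1$ copies of the program of Lemma 8 in sequence, the first on input 1. In copy $i$, each `emit` adds a packet to server $i+1$ and to the input of the next copy, if there is one. The last copy simulates $\mathcal M$. The others simulate a machine that halts at once. On its final exit, the loader starts all servers.

In each slot, $m$ jobs arrive with probability $2/3$, and $m-1$ jobs arrive otherwise. Hence
$$\bar a=m-\tfrac13.$$
The construction has polynomial size. By Lemma 8, server $i$ never holds more than $N_i$ packets.

*Suppose that $\mathcal M$ halts within $\operatorname{tower}(m-2)\le N_{m-1}$ steps.* Then every server $i$ can be started with exactly $N_i$ packets. Run all servers by the rule of Lemma 7. A reachable recurrent class of this finite chain gives an available regime, which tracks every queue except the entry queue. By (6), its service rate is
$$m-\sum_{i=1}^m\Lambda(N_i)=m-\frac1{3N_1}+\frac1{3N_{m+1}}>\bar a.$$
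Its polytope contains this rate and $0$. So $\bar a\in\mathcal A$ by Theorem 1.

*Suppose that $\mathcal M$ never halts.* Then server $m$ can only be started with at most $N_m-1$ packets. By Lemma 7, the total loss rate under any policy is at least
$$\sum_{i<m}\Lambda(N_i)+\Lambda(N_m-1)=\frac13-\frac1{3N_m}+\frac1{3(N_m-1+2^{-N_m})}>\frac13. \tag{8}$$
The mean number of waiting jobs grows linearly, so $\bar a\notin\mathcal A$. ∎

## VI. Proof of Theorem 3

### A. Preliminaries

With a margin $\delta$, the controller can afford to follow a deterministic timetable, using feedback only within blocks of $H$ slots.

The *outcome* of a slot consists of the set of successful links and the next topology. Let $\mu\ge2^{-\mathrm{poly}(L)}$ be a lower bound on all positive outcome probabilities. Choose $H\le2^{\mathrm{poly}(L)}$ such that
$$\tau+(n_v+1)\frac\tau\mu\sqrt{H\ln(1/\kappa)}\le\Big\lfloor\frac{\delta H}4\Big\rfloor,\qquad\text{where }\kappa=\frac{\delta}{4n_v\tau(H+1)^{n_v}}. \tag{9}$$
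Put $H'=H+\lfloor\delta H/4\rfloor$.

Call $u\in\{0,\dots,H\}^{n_v}$ *likely at $y$* if some procedure with stock $y$, started in some topology, has success counts $u$ after $H$ slots with probability at least $\kappa$.

**Lemma 9.** *If $u$ is likely at $y$, then some procedure with stock $y$ ends almost surely with success counts exactly $u$. From every initial topology, its duration has mean at most $H'$ and finite second moment.*

*Proof.* We may take the given procedure to be deterministic. Wait for its initial topology. We then reproduce its run, conditioned on the event that the counts equal $u$.

Given the first $t$ outcomes, let $p_t$ be the law of the next outcome, and let $\nu_t$ be its conditioned law. Put
$$\eta_t=\max_{o:\,p_t(o)>0}\Big(1-\frac{\nu_t(o)}{p_t(o)}\Big)\in[0,1].$$
Then $\nu_t=(1-\eta_t)p_t+\eta_t\nu_t'$ for some law $\nu'_t$ on the support of $p_t$.

With probability $1-\eta_t$, play an ordinary slot. Otherwise draw an outcome from $\nu_t'$, force its links one by one, and wait for its topology. The resulting outcomes follow the conditioned law, so the counts equal $u$.

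Let $D$ denote relative entropy. Pinsker's inequality gives $\eta_t\le\mu^{-1}\sqrt{D(\nu_t\|p_t)}$, and the chain rule gives $\sum_t\mathbb E\,D(\nu_t\|p_t)\le\ln(1/\kappa)$. By the Cauchy–Schwarz inequality,
$$\sum_{t<H}\mathbb E\,\eta_t\le\mu^{-1}\sqrt{H\ln(1/\kappa)}.$$
Each forced outcome takes at most $(n_v+1)\tau$ slots in mean, so (9) bounds the mean duration. All waiting times have geometric tails. ∎

A *step* is either a single feasible link, at cost $\tau$, or a vector that is likely at the current state, at cost $H'$. A **$(b,T)$-timetable at $y$** is a sequence of steps from $y$ to $y-b$, with $b\in\mathbb N^E$, whose total cost is less than the integer $T$. By Lemma 9, it yields a $(b,T)$-batch with stock $y$.

**Lemma 10.** *If $(1+\delta)\bar a\in\mathcal A$, then some coverable $y$ has, for each $\sigma$, a $(b^\sigma,T^\sigma)$-timetable satisfying (3). The entries of $y$ and the numbers $T^\sigma$ can be taken to be at most $2^{2^{\mathrm{poly}(L)}}$.*

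*Proof.* By Theorem 1, $(1+\delta)\bar a\in\operatorname{int}\mathcal P(G)$ for an available regime $G$. Fix a vertex $x_0$. Given $\sigma$, choose a positive rational $\lambda$ with $\sigma_i(\lambda_i-\bar a_i)>0$ for all $i\in E$ and $(1+\delta)\lambda\in\operatorname{int}\mathcal P(G)$.

*A closed walk of steps.* Take the batch of Lemma 5 for $(1+\delta)\lambda$, with $\ell$ a multiple of $H$. Cut the slots played according to $f$ into blocks of length $H$.

The count vector of a block has at most $(H+1)^{n_v}$ values. Given the start of the block, the values of probability below $\kappa$ thus have total probability at most $\delta/(4n_v\tau)$. If such a value occurs, replace the block by its at most $Hn_v$ single links. Otherwise the block is one step. Each forced link is also a step.

A block costs at most $(1+\delta/2)H$ in mean. By (4), the mean total cost is less than $T'=(1+\delta)T$. So some realization is a closed walk of steps from $x_0$, with effect $-T'\lambda$ and cost less than $T'$. By repeating it, we may assume that $T'$ is an integer. The pair $(T'\lambda,T')$ satisfies (3).

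*Shortening the walk.* Restrict the walk to any $G|_I$ whose entries are below some $K$. Each step remains valid as long as the queues outside $I$ hold at least $Hn_v$ packets.

The restricted walk visits at most $K^n$ vertices. Cut it at the first visit to each vertex, and remove simple cycles within the pieces. What remains is a closed walk of at most $K^{2n}$ steps through the same vertices. The removed cycles can be reinserted with arbitrary multiplicities.

We require that the effect be $-b$ with $b\in\mathbb N^E$, that the cost be less than $T^\sigma$, and that (3) hold. After clearing denominators and adding slack variables, these are $r\le3n+1$ linear equations in nonnegative integers, namely the multiplicities, $T^\sigma$ and the slacks. The original walk is a solution.

All coefficients and right-hand sides have modulus at most $\Gamma=K^{2n}2^{\mathrm{poly}(L)}$, so there are at most $(2\Gamma+1)^r$ distinct columns. By (F4), there is a solution in which the number of steps and $T^\sigma$ are at most $(2K)^{\mathrm{poly}(L)}$. It is a timetable at $(x_0|_I,N(K))$, for a function $N(K)=(2K)^{\mathrm{poly}(L)}$ that does not depend on $G$, $I$ or $\sigma$.

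Now apply Lemma 6 with this function. It provides a set $I$ for which $y=(x_0|_I,N(K_{|I|}))$ is coverable. Since $\log(2K_{d+1})\le\mathrm{poly}(L)\log(2K_d)$, all the numbers involved are at most $2^{2^{\mathrm{poly}(L)}}$. ∎

### B. Main Proof

The algorithm guesses $y$ within the bound of Lemma 10 and checks that it is coverable by guessing a covering sequence. For each $\sigma$ in turn, it then guesses a timetable satisfying (3). It stores only the current state and cost. By (F2) and Lemma 10, exponentially many bits suffice.

To test whether a vector is likely, it computes the largest attainable probability by depth-first recursion over the $H$ slots. The probabilities have $H\cdot\mathrm{poly}(L)$ bits, so this also takes exponential space. Savitch's theorem removes the nondeterminism.

If $(1+\delta)\bar a\in\mathcal A$, the algorithm accepts by Lemma 10. If it accepts, then $\bar a\in\mathcal A$ by Lemmas 9 and 4.

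For hardness, turn the program of (F3) into a network as in Section V-B, with one topology in which all links succeed. At its exit, add a loop that removes one job per slot. Then $\mathcal A=(0,1)$ if the exit can be reached, and $\mathcal A=\emptyset$ otherwise. Taking $\bar a=1/4$ and $\delta=1$ completes the proof. ∎

## VII. Exemplary Applications

### A. Networks without Scarce Packets

Suppose that $(\infty,\dots,\infty)$ is coverable. Let $\pi$ be the stationary law of the topology and $\mathcal V=\{v\in\{0,1\}^{n_v}:Cv\le c\}$. Every $\mathcal P(G)$ lies in the flow polytope
$$\mathbb R^E\cap\Big(-\sum_s\pi^sRW^s\operatorname{conv}\mathcal V\Big).$$
Equality holds for the regime with $I=\emptyset$ whose loops are all the links used by flows with effect in $\mathbb R^E$. This regime is available. Hence $\mathcal A$ consists of the positive interior points of the flow polytope, and Theorem 1 returns the familiar linear criterion.

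### B. A Network without a Throughput Optimal Policy

Take two entry queues and one control packet, which must make an irreversible choice between two options. Option $k$ starts two service loops. One serves queue $k$ with success probability 1, and the other serves the remaining queue with probability $1/2$. Then
$$\mathcal A=\big((0,1)\times(0,\tfrac12)\big)\cup\big((0,\tfrac12)\times(0,1)\big),$$
which is not convex.

Consider independent Bernoulli arrivals and a policy that is not told their rates. If it stabilizes $(3/4,1/4)$, it chooses option 1 with positive probability after some finite history. That history also has positive probability under the rates $(1/4,3/4)$, and the second queue then grows linearly.

So no such policy is throughput optimal. For general networks with a given initial state, and policies that do not depend on the arrival rate, the question raised in [1] has a negative answer.

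### C. Backlog of Tower Size

Take the network of Section V-D with a machine that halts at once. It has $O(m)$ queues and links, and it can be stabilized.

If the servers are never started, or if server $m$ is started with fewer than $N_m$ packets, the backlog grows linearly in mean, in the latter case by (8). A stabilizing policy must therefore almost surely load all $N_m$ packets, which then stay in the network. Consequently, every stabilizing policy satisfies
$$\liminf_{t\to\infty}\mathbb E|q_t|\ge N_m\ge\operatorname{tower}(m-1).$$
It also spends at least $N_m$ slots on preparation before it serves its first job. Here $N_2=5$, $N_3=1605$ and $N_4>2^{1605}$.

## VIII. Conclusion

For networks with synchronized queues, an observed Markov topology and nondegenerate i.i.d. arrivals, the stability region is a finite union of open polytopes. Membership is Tower-complete, and it is EXPSPACE-complete once a relative error is allowed. The lower bounds concern the existence of any stabilizing policy, so they apply to predictive policies of every horizon.

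The Tower-hard instances lie extremely close to the boundary of the region, and Theorem 3 shows that this is unavoidable. Our upper bounds use that the controller may idle and that a failed link leaves the state unchanged. Random routing, hidden topologies and singular arrival covariances are not covered.
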